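# The Price of Delayed Feedback for Groupon Style Chunked Reward Ads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the chunked reward problem of Grabchak, Bhamidipati, Bhatt and Garg, a publisher is paid for an ad only if it collects a set number of conversions before a possibly random deadline. They asked what should be done when conversions are reported late. We determine the worst case cost of late reports, including the leading constant. A delay of $D$ impressions costs a factor $(1/e+o(1))\ln D$ in revenue. If each ad, shown alone, meets its goal with probability at least $q$, then losing all feedback costs a factor $(1/e+o(1))\ln\ln(1/q)$. The original guarantee for this model was $1+1/q$, and it required feedback. We also give a policy that earns an absolute constant fraction of the best revenue attainable under the given delays, for every choice of delays and every deadline distribution. It is computed by interval scheduling on logarithmically many time points, and it uses feedback only to compare an observed conversion rate with a threshold.

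**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Chunked Rewards, Delayed Feedback, Adaptivity Gap, Stochastic Knapsack

## 1. INTRODUCTION

How much is it worth to a publisher to watch an all-or-nothing campaign while it runs? Grabchak et al. [4] introduced a model in which ad $i$ converts with probability $p_i$ and pays $r_i$ only if it obtains $n_i$ conversions from the first $T$ visitors. The publisher sees every outcome and may change ads at any moment. This freedom separates their problem from the stochastic knapsack problem of [3], where an item must be finished once it is started.

Their paper leaves the value of this freedom undetermined. Its guarantees against the true optimum deteriorate like $1/q$, where $q$ is the smallest probability with which an ad would meet its goal if it received all the traffic. Its unconditional guarantee compares only with policies that never interrupt an ad. It also poses the problem of delayed reports, which limit exactly this freedom.

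The following intuition explains our answer. Consider long shots, that is, ads that are unlikely to meet their goals, and scale each to have expected reward 1 when shown alone. A long shot with goal $n$ keeps about a fraction $e^{-nt/T}$ of its value after waiting $t$ slots. It also reveals within about $T/n$ slots whether it is having a lucky run. A publisher with prompt reports can therefore try long shots in decreasing order of their goals and stay with the first lucky one. Slot $t$ is then worth
$$\max_n\ (n/T)e^{-nt/T}\approx 1/(et),$$
and these values add up to a logarithm. A publisher without reports must bet on a single ad. We prove that, to first order, no instance does worse than this.

Our contributions are the following.

1. We show that the worst case price of a delay $D$ is $(1/e+o(1))\ln D$. The price of having no feedback is $(1/e+o(1))\ln\ln(1/q)$, or $(1/e+o(1))\ln n$ in terms of the largest goal $n$. The upper bounds hold for any number of ads and any horizon distribution.
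2. For a fixed horizon, we show that the right to interrupt an ad is worth the same factor $(1/e+o(1))\ln\ln(1/q)$. The two benchmarks used in [4] are thus not within a constant of each other.
3. We give a constant factor approximation for the delayed problem, with no restriction on the delays, goals, rates or horizon distribution.

Section 2 defines the model, and Section 3 reviews earlier work and collects some estimates. Section 4 contains the policies, the lower bound and the upper bounds. Section 5 treats running time, and Section 6 lists open questions.

## 2. FORMAL SETUP

There are $k$ arms. Arm $i$ has its own sequence of independent coins with known success probability $p_i\in(0,1]$, and each pull uses the next coin. Let $W_i$ be the index of the $n_i$th success. This is a negative binomial variable, and we write
$$\mu_i=\mathrm EW_i=n_i/p_i,\qquad f_i(m)=P(W_i=m),\qquad F_i(m)=P(W_i\le m).$$
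Both functions vanish for $m<n_i$.

The horizon $T$ is independent of the coins. It has a known distribution on finitely many positive integers, with extremes $T_{\min}$ and $T_{\max}$. We assume that $q_i=P(W_i\le T)>0$.

In each slot $t\le T_{\max}$ a policy pulls an arm $\theta_t$ or does nothing. It may randomize. Arm $i$ has a known delay $D_i\in\{0,1,\dots,\infty\}$, and the outcome of a pull in slot $t$ can be used from slot $t+D_i+1$ on. A success counts toward the goal when it occurs, even if it is reported later. Let $\Pi_D$ be the class of policies that respect the delays $D=(D_1,\dots,D_k)$. The model of [4] is $\Pi_0$, and policies in $\Pi_\infty$ observe nothing.

Let $C_i$ be the slot in which arm $i$ meets its goal, with $C_i=\infty$ if it never does. Let $N_i(m)$ be the number of its pulls in the first $m$ slots. A *pair* is an $(i,m)$ with $m\ge n_i$ and $P(T=m)>0$. Put $\rho_i(m)=r_iP(T=m)$. For a set $\mathcal P$ of pairs, let
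$$\mathrm ER(\pi;\mathcal P)=\sum_{(i,m)\in\mathcal P}\rho_i(m)P(C_i\le m).$$
The expected reward $\mathrm ER(\pi)$ is this sum over all pairs, and $\mathrm{OPT}_D=\max_{\pi\in\Pi_D}\mathrm ER(\pi)$.

The *price of delay* is $\mathrm{OPT}_0/\mathrm{OPT}_D$. We will bound it in terms of
$$\Lambda=2+\max_i\min\Big\{\ell_i,\ D_i,\ \frac{\ell_iD_i}{T_{\min}}\Big\},\qquad \ell_i=\min\{n_i,\ \ln(1/q_i)\}.\tag{1}$$

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. The index $i$ and the argument $m$ are dropped when they are clear.

## 3. RELATED WORK AND BACKGROUND

Dean, Goemans and Vondrák [3] proved that the adaptivity gap of the stochastic knapsack problem is at most 4. Barak and Talgam-Cohen [1] study how such gaps depend on the number of observations, and Li and Yuan [11] allow items to be cancelled. In these models an unfinished item reveals only that it is unfinished. Theorem 3 shows that policies with only this information can lose an unbounded factor for chunked rewards. Progress signals have also been studied for total completion time [2].

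With a fixed horizon and no delay, our problem is a finite horizon Markovian bandit problem without the martingale property. For that class, Gupta, Krishnaswamy, Molinaro and Ravi [7] gave a constant factor approximation, which Ma [12] improved to $4/27$. These algorithms solve time-indexed linear programs and need each outcome immediately. It is also shown in [7] that restricting preemption can cost an unbounded factor for general Markov chains.

Guha, Munagala and Pál [6] gave a constant factor approximation for Bayesian bandits with delays $o(T/\log T)$; see also [5]. The argument in [6] rests on the fact that a truncated single-arm policy keeps a proportional share of its reward. This fails for chunked rewards, where a slight truncation can destroy almost all of the value. We know of no earlier guarantee for chunked rewards with delays.

Several of our tools are borrowed. Ads with easy goals are handled by the fractional knapsack argument of [3, 4]. Lemma 7 is a change of measure at a stopping time, in the style of bandit lower bounds [10], and it uses relative entropy as in the proof of Chang's inequality in [8]. An example in which arms are tried briefly and kept after a success appears in [6].

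We use the standard bound on the binomial median [9]:
$$P(\mathrm{Bin}(N,p)\ge j)\ge 1/2\quad\text{for every integer } j\le Np.\tag{2}$$

For one arm and $n\le m<\mu$, define
$$\alpha(m)=\frac{n-mp}{m(1-p)},\qquad \kappa(m)=1+\frac{(n-mp)^2}{n(1-p)}.$$
For $m\ge\mu$, put $\alpha(m)=0$ and $\kappa(m)=1$. In both cases let
$$b(m)=m/\kappa(m),\qquad u(m)=\min\{m,\ D+b(m)\}.$$
Informally, $\alpha$ is the rate at which a waiting arm loses value, $b$ is the number of pulls needed to recognize a lucky run, and $u$ adds the wait for the reports. The functions $\alpha$ and $\kappa$ are nonincreasing, and
$$\kappa-1\le\alpha m\le n,\qquad \alpha\le1,\qquad 1/2\le b\le u.\tag{3}$$

**LEMMA 1.** *Let $m\ge n$.*

*(a) $F$ is log-concave, $f(m)\ge\alpha F(m)$, and $F(m-d)\le e^{-\alpha d}F(m)$ for integers $d\ge0$.*

*(b) $F(m)\le e^{-(\kappa-1)/2}$ and $\min\{n,\ln(1/F(m))\}\le4\kappa$.*

*(c) If $\kappa\ge2$ and $\eta=1/(\kappa-1)$, then for integers $t\ge 0$,*
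$$f(m-t)\le(1+\eta)\,\alpha\, e^{-(1-\eta)\alpha t}F(m).$$

PROOF. The case $p=1$ is trivial, so let $p<1$. For $j>n$, the ratio
$$\frac{f(j-1)}{f(j)}=\frac{j-n}{(j-1)(1-p)}\tag{4}$$
is nondecreasing in $j$. Hence $f$ and its partial sums $F$ are log-concave.

Let $Y\sim\mathrm{Bin}(m,p)$. A telescoping sum gives
$$\mathrm E[Y-mp;\ Y\ge n]=n(1-p)P(Y=n)=m(1-p)f(m).\tag{5}$$
Thus $f(m)\ge\alpha F(m)$, or $F(m-1)\le(1-\alpha)F(m)$. Since $\alpha$ is nonincreasing, iteration proves (a).

For $m\ge\mu$, part (b) follows from (2). Otherwise put $p'=n/m>p$. The binary relative entropy satisfies
$$\frac{(p'-p)^2}{2p'(1-p)}\le \mathrm{kl}(p',p)\le\frac{(p'-p)^2}{p(1-p)}.$$
The left inequality and Chernoff's bound give the first claim. If $m<\mu/2$, then $n\le4\kappa$. If $m\ge\mu/2$, the right inequality gives $m\,\mathrm{kl}(p',p)\le2(\kappa-1)$. The event $\{Y\ge n\}$ has probability at least $1/2$ at rate $p'$, so data processing gives
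$$\tfrac12\ln(1/F(m))-\ln2\le m\,\mathrm{kl}(p',p).$$
This proves (b).

For (c), note that $P(Y=x+1)\le\omega P(Y=x)$ for $x\ge n$, where $\omega=(m-n)p/(n(1-p))<1$. Therefore
$$\mathrm E[Y-n\mid Y\ge n]\le1/(1-\omega)=\eta(n-mp),$$
and (5) yields $f(m)\le(1+\eta)\alpha F(m)$. For $n<j\le m$, the ratio (4) is at most $1-(\alpha m-1)/(m-1)$. By (3), this is at most $1-(1-\eta)\alpha$. □

## 4. POLICIES FOR CHUNKED REWARDS WITH DELAYS

### 4.1 Packing and Trials

We construct two policies and choose between them at the outset.

**The packing policy.** For each $w\in\{1,2,4,\dots\}$, list the arms with $\mu_i\le w/8$ in decreasing order of $r_i/\mu_i$. Give each in turn $\lceil2\mu_i\rceil$ of the slots $w,\dots,2w-1$, stopping at the first arm that does not fit. Let $G_w$ be the set of arms that receive slots, and put
$$A=\frac12\sum_wP(2w\le T<4w)\sum_{i\in G_w}r_i.$$
This policy uses no feedback.

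**The trial policy.** Fix a parameter $K\ge64$. A *trial* is a triple $(i,a,z)$, where $a<z$ are powers of two. It *covers* the pair $(i,m)$ if $Ku_i(m)\le z$. Its value is
$$v_D(i,a,z)=\sum_{m:\ (i,m)\text{ covered}}\rho_i(m)F_i(m-a+1).\tag{6}$$
A *plan* is a set of trials whose intervals $[a,z)$ are disjoint. An arm may appear in several trials. Let $B_D$ be the largest total value of a plan.

The policy takes an optimal plan with no trials of value zero. Trial $(i,a,z)$ starts in slot $a$, unless an earlier trial is still using that slot, in which case it is skipped. Once started, it pulls arm $i$ in slots $a,\dots,z-1$. Let $M$ be the largest horizon that it covers.

- If $M<z$, the trial then ends.
- If $M\ge z$, the trial takes each further slot $t\ge z$ as long as the success frequency in its first $t-a-D_i$ pulls is at least $\nu=(p_i+n_i/M)/2$. It ends the first time this test fails.

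In the second case $D_i\le z/K$, and the test uses only reported outcomes.

Let $\hat\pi_K\in\Pi_D$ be the packing policy if $A\ge(1-27/K)B_D$, and the trial policy otherwise.

**LEMMA 2.** $\mathrm ER(\hat\pi_K)\ge\max\{A,\ (1-27/K)B_D\}$.

PROOF. By Markov's inequality, each arm of $G_w$ meets its goal before slot $2w$ with probability at least $1/2$. So the packing policy earns at least $A$.

For the trial policy, we may give each trial its own independent coins. Consider a trial with $M\ge z$. Then $D_i+b(M)\le z/K$, so $\kappa(M)\ge K$ and $p'=n/M>p$. Put
$$\beta=\frac{p'(1-p)}{(p'-p)^2}=\frac{M}{\kappa(M)-1}\le\frac{64z}{63K}.$$
The test in slot $t\ge z$ uses $j_t=t-a-D_i\ge31t/64$ coins. By Chebyshev's inequality, it is passed with probability at most $4\beta/j_t\le9z/(Kt)$.

The trials preceding one that starts at $a$ have distinct powers of two, all at most $a$, as their right endpoints. These sum to less than $2a$. Hence each trial starts with probability at least $1-18/K$, independently of its own coins.

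Now let $m\ge z$ be covered. Condition on the first $m-a+1$ coins of the trial containing exactly $x\ge n$ successes, and put $p''=x/(m-a+1)\ge p'$. The running averages of these coins form a reverse martingale with mean $p''$. The $j$th average has variance at most $p''(1-p'')/j$. Since $p''-\nu\ge(p''-p)/2$, Kolmogorov's maximal inequality bounds the probability of failing a test in slots $z,\dots,m$ by
$$\frac{4p''(1-p'')}{j_z(p''-p)^2}\le\frac{4\beta}{j_z}\le\frac9K.$$
For $m<z$ there is no test to fail.

Thus, for every covered $m\ge a$, the trial occupies all of the slots $a,\dots,m$ and has at least $n$ successes in them with probability at least $(1-27/K)F(m-a+1)$. For fixed $m$, these events are disjoint across trials, because only one trial occupies slot $m$. Summing over trials and horizons proves the claim. □

### 4.2 Late Feedback May Be Arbitrarily Costly

Call a policy *$D$-blind* if, given its internal randomness, it follows a fixed sequence of actions until either $D$ slots have passed or some goal has been met. Policies with common delay $D$ are $D$-blind. So are policies that observe only completions, and policies that run every started arm to completion.

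**THEOREM 3.** *Let $T$ be fixed, let $1\le D\le T$ and $1\le\ell\le T$, and put $\lambda=\ln(\ell D/T)$. As $\lambda\to\infty$, there are instances with $n_i\le\ell$ and $q_i\ge e^{-\ell}$ for all $i$, in which every $D$-blind policy earns at most $1+o(1)$, while*
$$\mathrm{OPT}_0\ge(1/e-o(1))\lambda.$$

PROOF. All error terms below depend only on $\lambda$. Let $t_j=(\lambda^2T/\ell)(1+1/\lambda)^j$, and let $k$ be the largest integer with $t_k\le D/\lambda^2$. Then $k=(1+o(1))\lambda^2$, and $\lambda^2\le t_j\le T/\lambda^2$ for $0\le j\le k$. For $0\le j<k$, create an arm with
$$n_j=\lceil T/t_j\rceil,\qquad p_j=\frac1{\lambda^2t_j},\qquad r_j=\frac1{F_j(T)}.$$
We have $\lambda^2\le n_j\le2\ell/\lambda^2$ and $\alpha_j(T)=(1+o(1))/t_j$.

Among $T$ coins, take $n_j$ disjoint blocks of length $\lfloor T/n_j\rfloor$. Each contains a success with probability at least $1/(2\lambda^2)$. Hence $q_j\ge(2\lambda^2)^{-n_j}\ge e^{-\ell}$. In the other direction, $q_j\le(eTp_j/n_j)^{n_j}\le e^{-\lambda^2}$.

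Consider the policy that pulls arm $j$ in the slots of $(t_j,t_{j+1}]$ and stays forever with the first arm that succeeds. Window $j$ has $(1+o(1))t_j/\lambda$ slots. The probability of any success in the windows is therefore $O(k/\lambda^3)=o(1)$. So a first success in slot $t$ of window $j$ contributes
$$(1-o(1))\,r_jp_jP(\mathrm{Bin}(T-t,p_j)\ge n_j-1)\ge(1-o(1))\,r_jf_j(T-t+1)$$
to the expected reward. By Lemma 1(a) and (4),
$$r_jf_j(T-t+1)\ge\alpha_j(T)\Big(1-\frac{n_j}{T-t}\Big)^t=\frac{1+o(1)}{e\,t_j}.$$
Each window contributes at least $(1-o(1))/(e\lambda)$, which proves the bound on $\mathrm{OPT}_0$.

Now fix a $D$-blind policy and its randomness. At most one arm has more than half of the first $D$ slots of its fixed sequence, and that arm earns at most 1 in expectation. If any other arm $j$ meets its goal, then either $W_j\le T-D/2$, or both $W_j\le T$ and $W_{j'}\le T$ for some $j'\ne j$. By Lemma 1(a) and independence, arm $j$ earns at most
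$$e^{-\alpha_j(T)D/2}+ke^{-\lambda^2}\le e^{-\lambda^2/3}+ke^{-\lambda^2}.$$
The sum over $j$ is $o(1)$. □

### 4.3 Worst Case Performance Bounds

The first theorem compares $\hat\pi_K$ with policies that face the same delays. The second compares it with policies that face none.

**THEOREM 4.** *There is an absolute constant $c$ such that, for every instance and all delays,*
$$\mathrm{OPT}_D\le c\,\mathrm ER(\hat\pi_{64}).$$

**THEOREM 5.** *For every $\varepsilon>0$ there are $K$ and $c_\varepsilon$ such that, for every instance and all delays,*
$$\mathrm{OPT}_0\le\Big[\Big(\frac1e+\varepsilon\Big)\ln\Lambda+c_\varepsilon\Big]\,\mathrm ER(\hat\pi_K).$$

Theorem 3 shows that the coefficient $1/e$ cannot be lowered, even by a policy with unlimited computing time. In particular, we obtain the following.

**COROLLARY 6.** *The supremum of the price of delay is*

1. *$(1/e+o(1))\ln D$ over instances with all delays at most $D$, as $D\to\infty$;*
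2. *$(1/e+o(1))\ln\ln(1/q)$ over instances with no feedback and all $q_i\ge q$, as $q\to0$;*
3. *$(1/e+o(1))\ln n$ over instances with no feedback and all $n_i\le n$, as $n\to\infty$.*

*For fixed horizons, the expressions in 2 and 3 also give the largest ratio of $\mathrm{OPT}_0$ to the best reward of a policy that runs every started arm to completion.*

We have not optimized $c$ or $c_\varepsilon$, and the values given by the proofs are large. With immediate feedback and moderate $q$, the explicit bounds of [4] are numerically better.

### 4.4 Comparison With the Delayed Optimum

Call a pair *easy* if $m>32\mu_i$, and *hard* otherwise. Every policy satisfies
$$\mathrm ER(\pi;\text{easy pairs})\le40A.\tag{7}$$
To see this, fix $m\in[2w,4w)$. Wald's identity gives $\mu_iP(C_i\le m)\le\mathrm EN_i(m)$. So the numbers $P(C_i\le m)$ are feasible for the fractional knapsack problem with sizes $\mu_i$ and capacity $m$. Every arm that is easy for $m$ has $\mu_i\le w/8$. The set $G_w$ either contains all arms with $\mu_i\le w/8$ or occupies more than $5w/8$ slots. In the latter case it is a greedy prefix of total size at least $5w/24\ge m/20$. In both cases the easy arms earn at most $20\sum_{i\in G_w}r_i$ by time $m$, which gives (7).

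For hard pairs, we first show that a policy must invest about $b$ pulls to capture a constant share of an arm's value.

**LEMMA 7.** *Let $n\le m\le32\mu$, and let $\tau$ be a stopping time for the coins of one arm. Then*
$$P(W\le\min\{m,\tau\})\lesssim F(m)\,\mathrm E\min\{1,\tau/b(m)\}.$$

PROOF. The left side is at most $F(m)P(\tau\ge1)$, which settles the case $b<32$. Otherwise let $h=\lfloor b/32\rfloor$, so that $b/64\le h\le m/32\le\mu$.

Define a stopping time $\sigma$ to be $h$ if $W\le\min\{\tau,h\}$, and $\min\{\tau,h\}$ otherwise. Then $W\le\tau$ implies $\sigma=h$. Wald's identity gives $\mu P(W\le\min\{\tau,h\})\le\mathrm E\min\{\tau,h\}$, and so
$$\mathrm E\sigma\le2\,\mathrm E\min\{\tau,h\}.\tag{8}$$

Let $Q=P(\,\cdot\mid W\le m)$, and let $L_j$ be its density with respect to $P$ on the first $j$ coins. Fix a history of length $j<h$ with $L_j>0$. Under $Q$, the remaining $m-j$ coins are conditioned on a symmetric event of probability $F(m)L_j$. They therefore share a success probability $\tilde p$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, so
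$$(m-j)\,\mathrm{kl}(\tilde p,p)\le\ln\frac1{F(m)L_j}.$$
Also $0\le\tilde p-p\le n/(m-j)$, because the coins after the $n$th success are unaffected by the conditioning.

The squared Hellinger distance $H_j=1-\sqrt{p\tilde p}-\sqrt{(1-p)(1-\tilde p)}$ is at most both $\mathrm{kl}(\tilde p,p)$ and $\tilde p-p$. Lemma 1(b) therefore gives
$$H_j\le\frac2m\big(4\kappa+\ln^+(1/L_j)\big).$$
Using $\sqrt x\ln^+(1/x)\le1$ and $2\sqrt x\le1+x$, we get $\sqrt{L_j}H_j\le(6+4L_j)/b$. The expected decrease of $\sqrt{L_j}$ in one step is exactly $\sqrt{L_j}H_j$. Hence
$$\tfrac12\mathrm E(\sqrt{L_\sigma}-1)^2=1-\mathrm E\sqrt{L_\sigma}\le\frac{6\,\mathrm E\sigma+4\,\mathrm E_Q\sigma}{b}.$$
Since $x\le2+2(\sqrt x-1)^2$ and $\sigma\le h\le b/32$,
$$\mathrm E_Q\sigma=\mathrm E[L_\sigma\sigma]\le2\,\mathrm E\sigma+\tfrac18\big(6\,\mathrm E\sigma+4\,\mathrm E_Q\sigma\big).$$
Thus $Q(W\le\tau)\le\mathrm E_Q\sigma/h\le6\,\mathrm E\sigma/h$. The lemma follows from (8). □

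Next we show that these pulls must come early. For real $x>0$, let $d_i(x)$ be the number of slots before the $\lceil x\rceil$th pull of arm $i$ in which that arm is not pulled. Put $d_i(x)=\infty$ if there is no such pull. Let $\tau_i(d)$ be the number of pulls $j$ with $d_i(j)\le d$. Then
$$d_i(x)\le d\iff x\le\tau_i(d).\tag{9}$$

**LEMMA 8.** *Let $\pi\in\Pi_D$, let $(i,m)$ be hard, and let $u=u_i(m)$. Take an independent uniform variable $U$ on $(0,1)$, and put $\delta=d_i(Uu)$. Then*
$$P(C_i\le m)\lesssim\mathrm E\big[F_i(m-\lfloor\delta/4\rfloor)\,e^{-\delta/(8u)}\big],$$
*where the integrand is zero if $\delta=\infty$.*

PROOF. Condition on the policy's randomness and on the coins of all other arms. Each $\tau(d)$ is then a stopping time for the coins of arm $i$. The actions in the first $t_0=\min\{m,D_i\}$ slots are fixed. If $u>2b$, then $u/2\le t_0\le u$.

Suppose first that $u>2b$ and that the arm receives $j_0\ge t_0/2$ of these slots. Then $P(C\le m)\le F(m-(t_0-j_0))$. With probability at least $1/4$ we have $Uu\le j_0$, and then $\delta\le t_0-j_0\le u$. This proves the lemma in this case.

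In the remaining case, either $u\le2b$, or $C\le m$ forces $m-W\ge u/4$. For integers $0\le d\le m$, let
$$\varphi(d)=\ln\frac{F(m)}{F(m-\lfloor d/2\rfloor)}.$$
By (3), $1/b-1/m\le\alpha\le 1$. Lemma 1(a) then gives
$$\varphi(d)\ge d/(2b)-1.\tag{10}$$

For $g=0,1,\dots$, let $I_g$ be the interval of integers $d$ with $g\le\varphi(d)<g+1$. The events $\mathcal E_g=\{C\le m,\ m-W\in I_g\}$ partition $\{C\le m\}$. Consider a nonempty $\mathcal E_g$. By (10) and the case assumption, $u\le8(g+2)b$.

Put $m_g=m-\lfloor(\min I_g)/2\rfloor\ge m/2$. Since $C=W+d(W)$,
$$\mathcal E_g\subseteq\{W\le\min\{m_g,\ \tau(\max I_g)\}\}.$$
We have $e^{-g-1}F(m)<F(m_g)\le e^{-g}F(m)$. By (3) and Lemma 1(b),
$$\kappa(m_g)-1\le\min\{n,\ 2\ln(1/F(m))+2g+2\}\le8\kappa(m)+2g+2.$$
It follows that $u\lesssim(g+2)^2b(m_g)$. Lemma 7 and (9) now give
$$P(\mathcal E_g)\lesssim(g+2)^2e^{-g}F(m)\,P(\delta\le\max I_g).$$
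The condition $\delta\le\max I_g$ implies $\delta\le m$ and $g>\varphi(\delta)-1$. Summing over $g$ yields
$$P(C\le m)\lesssim F(m)\,\mathrm E\big[e^{-3\varphi(\delta)/4};\ \delta\le m\big].$$
By log-concavity, $F(m)e^{-\varphi(\delta)/2}\le F(m-\lfloor\delta/4\rfloor)$. By (10), $e^{-\varphi(\delta)/4}\lesssim e^{-\delta/(8u)}$. □

We now put prices on time. For a set $\mathcal P$ of pairs, restrict the sum (6) to $\mathcal P$, and call the resulting trial values and optimum $v_D(i,a,z;\mathcal P)$ and $B_D(\mathcal P)$. Let $B(z)$ be the best restricted value of a plan inside $[1,z)$. For each power of two $w$, put $y(w)=B(2w)-B(w)\ge0$. A trial $(i,a,z)$ can be appended to any plan inside $[1,a)$, so
$$v_D(i,a,z;\mathcal P)\le y[a,z):=\sum_{a\le w<z}y(w),\qquad\sum_wy(w)=B_D(\mathcal P).\tag{11}$$

**LEMMA 9.** *If $\mathcal P$ is a set of hard pairs and $\pi\in\Pi_D$, then $\mathrm ER(\pi;\mathcal P)\lesssim KB_D(\mathcal P)$.*

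PROOF. Run $\pi$. Independently draw one uniform variable $U$ and one exponential variable $X$ of mean 1, both shared by all pairs. For $(i,m)\in\mathcal P$, let $u=u_i(m)$ and $\delta=d_i(Uu)$. Call the pair *active* if $\delta\le8Xu$.

For an active pair, let $a_{im}$ be the largest power of two not exceeding $1+\lfloor\delta/4\rfloor$. Let $z_{im}$ be the smallest power of two that is at least $\max\{2a_{im},Ku\}$. Lemma 8 gives
$$\mathrm ER(\pi;\mathcal P)\lesssim\mathrm E\sum_{(i,m)\text{ active}}\rho_i(m)F_i(m-a_{im}+1).\tag{12}$$

Let $J_i$ be the union of the intervals $[a_{im},z_{im})$ over the active pairs of arm $i$. If $[a,z)$ is a component of $J_i$, then the trial $(i,a,z)$ covers every active pair of arm $i$ whose interval lies in that component, and $a\le a_{im}$ for each of them. By (11), the sum in (12) is therefore at most
$$\sum_wy(w)\,\#\{i:w\in J_i\}.$$

Suppose that $w\in[a_{im},z_{im})$ for an active pair. Then $\delta<8a_{im}\le8w$, so $Uu\le\tau_i(8w)$ by (9). Also
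$$w<\max\{2+4Xu,\ Ku\}\le K(1+X)u.$$
Together these give $U\le K(1+X)\tau_i(8w)/w$, a condition that does not involve $m$. Conditionally on the run of $\pi$,
$$P(w\in J_i)\le\min\{1,\ 2K\tau_i(8w)/w\}.$$

Consider the last of all the pulls counted by $\tau_1(8w),\dots,\tau_k(8w)$. Its arm has missed at most $8w$ earlier slots, and the counted pulls of all other arms lie in those slots. Thus the $\tau_i(8w)$ sum to at most $8w$ once one arm is omitted. Hence $\sum_iP(w\in J_i)\le1+16K$, and (11) finishes the proof. □

PROOF OF THEOREM 4. With $K=64$, (7) and Lemma 9 give $\mathrm{OPT}_D\lesssim A+B_D$. Apply Lemma 2. □

### 4.5 Comparison With the Undelayed Optimum

The constant $1/e$ requires an estimate for long shots that loses almost nothing.

**LEMMA 10.** *If $(i,m)$ is a pair with $F_i(m)<1/2$, then every policy satisfies*
$$P(C_i\le m)\le\frac1{1-2F_i(m)}\sum_{t=1}^mf_i(m-t+1)\,P(\theta_t=i).$$

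PROOF. Let $x_t$ be $n$ minus the number of successes of arm $i$ in the first $t$ slots. Let $Z_t$ be the probability that $m-t$ fresh coins contain at least $x_t$ successes. Then $Z_0=F(m)$, and $Z_m$ is the indicator of $\{C\le m\}$.

If the arm is pulled in slot $t$, then $Z$ makes a martingale step. Otherwise $Z$ decreases by $pP(\mathrm{Bin}(m-t,p)=x_{t-1}-1)$. So $Z$ is a supermartingale.

Let $\sigma$ be the first $t$ with $x_t\le(m-t)p$, or $m$ if there is none. For $1\le t\le\sigma$ we have $(m-t+1)p<x_{t-1}\le n$. The mass function of $\mathrm{Bin}(m-t,p)$ is then nonincreasing from $x_{t-1}-1$ on. The decrease just computed is therefore at least
$$pP(\mathrm{Bin}(m-t,p)=n-1)=f(m-t+1).$$

The process $Z_t-F(m-t)$ starts at zero. Up to time $\sigma$, its expected increment is $f(m-t+1)$ when the arm is pulled and at most zero otherwise. Hence
$$\mathrm E[Z_\sigma-F(m-\sigma)]\le\sum_{t=1}^mf(m-t+1)P(\theta_t=i).$$
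By (2), either $Z_\sigma\ge1/2$, or $\sigma=m$ and $Z_\sigma=0$. In both cases $F(m-\sigma)\le2F(m)Z_\sigma$. Finally, $P(C\le m)=\mathrm EZ_m\le\mathrm EZ_\sigma$. □

PROOF OF THEOREM 5. Assume $\varepsilon\le1/4$ and take $K=\lceil27/\varepsilon\rceil$. Let $\Gamma$ be a sufficiently large power of two, depending only on $\varepsilon$. Fix $\pi\in\Pi_0$. From now on $y$ denotes the prices (11) for the delays $D$ and the set of all pairs.

A single long trial starting in slot 1 shows that $r_iq_i\le B_D$ for every $i$. The easy pairs are bounded by (7). We divide the hard pairs into four classes.

*Class 0: $\kappa_i(m)>1+4\ell_i$.* By (3), this requires $\ell_i=\ln(1/q_i)$. Lemma 1(b) gives
$$\kappa F_i(m)\le\kappa e^{-(\kappa-1)/2}\le2e^{-(\kappa-1)/4}\le2q_i.$$
Apply Lemma 7 with $\tau=N_i(m)$, conditioning as in Lemma 8. We get $r_iP(C_i\le m)\lesssim B_D\,\mathrm EN_i(m)/m$. Since $\sum_iN_i(m)\le m$, this class contributes $O(B_D)$.

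Every remaining pair has $\kappa\le1+4\ell_i$. The quantity $\min\{m,D_i\}/b$ is at most both $2D_i$ and $\kappa\min\{1,D_i/T_{\min}\}$. By (1), these pairs satisfy
$$u_i(m)\le4\Lambda\, b_i(m).\tag{13}$$

*Class 1: remaining pairs with $\kappa\le\Gamma$.* Call this set $\mathcal P_1$. Here $u\le m\le\Gamma b$. A pair covered by $(i,a,z)$ at zero delay is thus covered by $(i,a,\Gamma z)$ at delays $D$, and
$$v_0(i,a,z;\mathcal P_1)\le y[a,\Gamma z).$$
When the intervals $[a,z)$ are disjoint, each $w$ lies in at most $1+\log_2\Gamma$ of the extended intervals. So $B_0(\mathcal P_1)\le(1+\log_2\Gamma)B_D$. By Lemma 9 at zero delay, this class contributes $O_\varepsilon(B_D)$.

*Class 2: remaining pairs with $\kappa>\Gamma$ and $\alpha b>\Gamma^2$.* Call this set $\mathcal P_2$, and let $H=\lceil\log_2(4\Lambda)\rceil$. Take an optimal plan for $B_0(\mathcal P_2)$. By (13), each of its trials has value at most $y[a,2^Hz)$. Among the trials with $z\ge\Gamma a$, at most $2+(H+1)/\log_2\Gamma$ have a given $w$ in this extended interval.

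For a trial with $z<\Gamma a$, every covered pair of $\mathcal P_2$ has $b<\Gamma a$, and hence $\alpha>\Gamma/a$. If there is such a pair, then $a\ge2$ by (3), and Lemma 1(a) gives
$$F(m-a+1)\le e^{-\Gamma/2}F(m-a/2+1).$$
The trial therefore has value at most $e^{-\Gamma/2}y[a/2,2^Hz)$. Each $w$ lies in at most $H+2$ of these intervals. Altogether,
$$B_0(\mathcal P_2)\le\Big(2+\frac{H+1}{\log_2\Gamma}+(H+2)e^{-\Gamma/2}\Big)B_D.$$
For large enough $\Gamma$, Lemma 9 bounds the contribution of this class by $(\varepsilon\ln\Lambda+O_\varepsilon(1))B_D$.

*Class 3: remaining pairs with $\kappa>\Gamma$ and $\alpha b\le\Gamma^2$.* Call this set $\mathcal P_3$. For large enough $\Gamma$, its pairs have $1/(\kappa-1)\le\varepsilon$ and, by Lemma 1(b), $(1-2F(m))^{-1}\le1+\varepsilon$. Only one arm is pulled per slot, so Lemma 10 gives
$$\mathrm ER(\pi;\mathcal P_3)\le(1+\varepsilon)\sum_t\Phi_t,\qquad\Phi_t=\max_i\sum_{m:\,(i,m)\in\mathcal P_3}\rho_i(m)f_i(m-t+1).$$
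Each $\Phi_t$ is at most $\max_ir_iq_i\le B_D$. The slots $t<1/\varepsilon$ thus contribute $O_\varepsilon(B_D)$.

Fix $t\ge1/\varepsilon$, and let $a$ be the largest power of two not exceeding $\varepsilon t$. Consider a nonzero term of $\Phi_t$, and put $m'=m-a+1\ge n$. Apply Lemma 1(c) at $m'$, with shift $t-a\ge(1-\varepsilon)t$. Since $xe^{-x}\le1/e$,
$$f(m-t+1)\le\frac{c_0}tF(m'),\qquad c_0=\frac{1+\varepsilon}{(1-\varepsilon)^2e}.\tag{14}$$

Put the term in group 0 if $\alpha(m)t\ge\varepsilon$, and in group $g\ge1$ if $2^{-g}\varepsilon\le\alpha(m)t<2^{1-g}\varepsilon$. For $g\ge1$ we can improve (14). Lemma 1(c) gives $f(j)\le2\alpha F(m)$ for all $j\le m$, so $F(m')\ge(1-2\alpha a)F(m)\ge F(m)/2$. Hence
$$f(m-t+1)\le4\alpha F(m')\le\frac{c_g}tF(m'),\qquad c_g=2^{3-g}\varepsilon.$$

In each group $g\ge0$, (13) and the definition of the class give
$$u\le4\Lambda\Gamma^2/\alpha\le2^{g+2}\Lambda\Gamma^2t/\varepsilon.$$
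Let $z_g$ be the smallest power of two that is at least $K$ times the right side. The trial $(i,a,z_g)$ covers all of arm $i$'s pairs in group $g$. By (11),
$$\Phi_t\le\frac1t\sum_{g\ge0}c_g\,y[a,z_g).$$

Here $a$ and $z_g$ depend on $t$ but not on $i$. A given $w$ lies in $[a,z_g)$ only if
$$\frac{\varepsilon w}{2^{g+3}K\Lambda\Gamma^2}<t<\frac{2w}\varepsilon.$$
The sum of $1/t$ over this range is at most $\ln\Lambda+g+O_\varepsilon(1)$. Since $\sum_gc_g=1/e+O(\varepsilon)$ and $\sum_ggc_g=O(1)$, this class contributes at most $((1/e+O(\varepsilon))\ln\Lambda+O_\varepsilon(1))B_D$.

Adding the contributions gives
$$\mathrm{OPT}_0\le40A+\big[(1/e+O(\varepsilon))\ln\Lambda+O_\varepsilon(1)\big]B_D.\tag{15}$$
By Lemma 2, $\mathrm ER(\hat\pi_K)\ge\max\{A,(1-\varepsilon)B_D\}$. Rescaling $\varepsilon$ completes the proof. □

PROOF OF COROLLARY 6. In the three cases, $\Lambda-2$ is at most $D$, $\ln(1/q)$ and $n$, respectively. Theorem 5 gives the upper bounds. For the lower bounds, apply Theorem 3 with $\ell=T=D$ in the first case. In the other two, take $T=D=\lceil\ell\rceil$ with $\ell=\ln(1/q)$ or $\ell=n$.

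The last two lower bounds also apply to policies that run arms to completion, since these are $D$-blind. For the matching upper bounds, let $T$ be fixed and use (15) with infinite delays. A trial of positive value has $a\le T<z$, so a plan contains at most one. Thus $B_\infty\le\max_ir_iq_i$, which is earned by running a single arm. If $2w\le T<4w$, the arms of $G_w$ have total mean size at most $T/4$. By Markov's inequality, running them to completion earns at least $A$. □

**REMARK 11.** *The policy $\hat\pi_K$ ignores reports that arrive early. Theorem 5 therefore remains true for random or adversarial delays bounded by the $D_i$. With $D_i=\infty$, it applies to any reporting process.*

## 5. COMPUTATIONAL COMPLEXITY

Suppose that $T$ takes $s$ values, and let $J=\lceil\log_2(2KT_{\max})\rceil$. Trial endpoints beyond $2^J$ are never needed.

The numbers $F_i(m-a+1)$ in (6) require $O(ksJ)$ evaluations of a negative binomial distribution function. This is the same operation that the index policies of [4] use. Prefix sums over $z$ give all trial values in $O(ksJ+kJ^2)$ further steps. An optimal plan comes from the interval scheduling recursion
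$$B(1)=0,\qquad B(z)=\max_{i,\ a<z}\{B(a)+v_D(i,a,z)\},$$
which takes $O(kJ^2)$ steps. The packing policy takes $O(k\log k+kJ+s)$ steps to construct.

For a fixed horizon and fixed $K$, planning thus uses $O(k\log T)$ distribution function evaluations and $O(k\log k+k\log^2T)$ other operations. These counts do not depend on the delays. Serving a visitor takes $O(1)$ operations.

## 6. CONCLUSIONS AND FUTURE WORK

Prompt feedback is worth more than a constant factor for chunked rewards only when there are long shots whose prospects become clear on many different time scales. Each factor of $e$ in the range of scales hidden by the delay adds, asymptotically, $1/e$ to the worst case ratio. One family of policies attains this ratio, and it also stays within a constant factor of the delayed optimum on every instance.

Several questions remain. Our constants are large, and we have not tested the policies experimentally, so sharp bounds for moderate $q$ would be useful. We do not know whether the delayed problem admits an approximation scheme. Theorem 4 assumes a fixed delay for each ad, and it would be interesting to compete with the best policy when each conversion has its own random delay. Finally, if the rates are unknown, an early run of conversions is evidence about the rate as well as progress toward the goal, and the price of delay may behave quite differently.
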